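# A Short Proof of the Advantage of Depth in Deep Forest

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep forest arranges decision trees in layers, and each layer reads the predictions of the previous one. Lyu, Wu, Zheng, and Ye (2024) prove that a cascade of small trees can be exponentially smaller than any single tree or forest for the same task, and is never much larger than the best single tree. This note gives a simpler proof of all three of their theorems, with the same models and constants. Both lower bounds follow from one product formula. Both upper bounds follow from one kind of layer, which relabels the inputs in an orthant.

## 1 Introduction

A tree-based classifier can be enlarged in three ways. One can grow a larger tree, let more trees vote as in random forests [4], or pass predictions through more layers as in deep forests [11]. The corresponding hyperparameters are tree size, width, and depth.

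Lyu et al. [8] compare the three on the grid $\{1,\dots,p\}^n$. Their main result is that a cascade of small trees, called a deep tree, expresses the generalized parity function with $10pn$ parameters. A single tree needs at least $p^n/2$ parameters to reach error $1/4$, and a forest needs at least $p^n$ to reach error $0$. They also show that turning a tree into a deep tree costs a factor of at most $4n+1$.

Their proofs count the two classes by a case analysis on $p$, and verify two different layer-by-layer constructions through four inductive claims. We show that two short lemmas are enough.

**Contributions.** The theorems are those of [8], and our contribution is the proof, which uses no outside result.

- We obtain both lower bounds from Lemma 1, which factors the sum of the parity function over a leaf. This removes the connectivity notions, the bijection, and the case analysis of the original proof. It also closes a gap in that proof (see Section 2).
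- We obtain both upper bounds from the single layer of Lemma 2. Flipping labels on orthants gives parity, and overwriting labels on orthants gives any decision tree. Neither argument needs a formula for the intermediate predictions.

**Organization.** Section 2 reviews earlier work, and Section 3 defines the models. Section 4 states the results and explains the ideas, and Section 5 concludes. Appendices A–C contain the complete proofs.

## 2 Related work

The size of tree-based models has been studied in several settings. Bengio et al. [2] give lower bounds for decision trees on parity and checkerboard tasks. Telgarsky [10] separates deep neural networks from boosted trees. Kumano and Akutsu [6] and Akutsu et al. [1] bound the size of forests that represent the majority function.

Our tools have classical Boolean counterparts. For $p=2$, Lemma 1 is the familiar bound on a Fourier coefficient of a tree by its number of leaves; see Kushilevitz and Mansour [7]. Passing from a majority vote to the correlations of its voters is the discriminator argument of Hajnal et al. [5]. Rivest [9] introduces decision lists, and Blum [3] converts trees into such lists by removing one leaf at a time. Our proof of Theorem 2 amounts to always removing the leftmost leaf.

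The closest work is [8], which contains the only earlier proof of these theorems that we know. We keep its choice of concept and distribution. The ideas of flipping the prediction at each threshold, spending one layer on a leaf, bounding the imbalance of a leaf by one, and counting votes also come from there. Table 1 shows what changes.

**Table 1.** The two proofs, step by step.

| Step | Proof in [8] | This note |
|---|---|---|
| Imbalance of a leaf | Label-connected sets, a reflection for even $p$, a decomposition for odd $p$ | One product formula |
| Deep tree for parity | Four forms of layer, an induction, a double induction | Lemma 2 and a count of flips |
| Deep tree for a given tree | Two more forms of layer, two inductions, a mirrored construction for the other label | Lemma 2 and the order of the leaves |

The first step is also incomplete in the arXiv version of [8]. For odd $p$, the decomposition in the proof of its Lemma 2 covers only points with $0$, $1$, or $n$ coordinates equal to $p$, so it misses $(3,3,1)$ when $p=n=3$. That lemma is stated for cubes and then applied to arbitrary boxes. The conclusions are correct, and the product formula proves them for all boxes at once.

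## 3 Preliminaries

We use the models of [8]. Let $p,n\geqslant 1$ and $[p]=\{1,\dots,p\}$. The input space is $\mathcal X=[p]^n$, and the label space is $\mathcal Y=\{-1,+1\}$.

A *decision tree* is a binary tree whose leaves carry labels in $\mathcal Y$. Each internal node, or *split*, tests whether one feature is at most a given value in that feature's domain. An input goes left if it passes the test and right otherwise. A tree $h$ with $m$ splits has $m+1$ leaves and *size* $\dim(h)=3m+1$. A tree on $d$ features is *restricted* if it has at most $2d$ splits. There are three hypothesis spaces.

- $\mathcal H_{\mathrm T}$ contains all decision trees on $\mathcal X$.
- $\mathcal H_{\mathrm F}$ contains the *forests*, which are majority votes of restricted trees on $\mathcal X$. A tie is broken by a fair coin, so it causes an error with probability $1/2$.
- $\mathcal H_{\mathrm{DT}}$ contains the *deep trees*, which are finite sequences of restricted trees called *layers*. The first layer reads $\boldsymbol x\in\mathcal X$. Each later layer reads $(\boldsymbol x,y)$, where $y$ is the prediction of the previous layer, and so may have $2n+2$ splits. The last layer gives the output.

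The size of a forest or a deep tree is the total size of its trees.

**Definition 1** ([8])**.** For a hypothesis space $\mathcal H$, a concept $c:\mathcal X\to\mathcal Y$, a distribution $\mathcal D$ on $\mathcal X$, and $\epsilon\in[0,1]$, the *approximation complexity* is
$$
\mathcal C(\mathcal H,c,\mathcal D,\epsilon)=\min\Big\{\dim(h)\;\Big|\; h\in\mathcal H,\ \Pr_{\boldsymbol x\sim\mathcal D}[h(\boldsymbol x)\neq c(\boldsymbol x)]\leqslant\epsilon\Big\}.
$$

We write $\mathcal U$ for the uniform distribution on $\mathcal X$, and $\langle f,g\rangle=\sum_{\boldsymbol x\in\mathcal X}f(\boldsymbol x)g(\boldsymbol x)$.

## 4 Main results

Section 4.1 presents the two lemmas. Sections 4.2 and 4.3 use them to compare depth with tree size and with width. The theorems are numbered as in [8]. There, Theorems 1 and 3 assert that a suitable concept and distribution exist, and here we name them.

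### 4.1 Generalized parity functions and orthants

The *generalized parity function* is
$$
\chi(\boldsymbol x)=(-1)^{\Vert\boldsymbol x\Vert_1}=\prod_{i=1}^n(-1)^{x_i}.
$$

**Lemma 1.** *Every decision tree $h$ on $\mathcal X$ satisfies $\langle h,\chi\rangle\leqslant\dim(h)$.*

Lemma 1 says that only a large tree can correlate well with parity. A leaf is a product of intervals, so the sum of $\chi$ over it is a product of alternating sums, each equal to $-1$, $0$, or $1$.

**Definition 2.** An *orthant* is the set of inputs in $\mathcal X$ that pass all tests in a given, possibly empty, list of tests of the form $x_i\leqslant t$ with $t\in[p]$.

Only the smallest threshold on each feature matters, so every orthant can be described by at most $n$ tests.

**Lemma 2.** *Let $O$ be an orthant described by $k\leqslant n$ tests, and let $\varphi:\mathcal Y\to\mathcal Y$. Then a restricted tree on $\mathcal X\times\mathcal Y$ of size $6k+4$ computes*
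$$
(\boldsymbol x,y)\mapsto\begin{cases}\varphi(y),&\boldsymbol x\in O,\\ y,&\boldsymbol x\notin O.\end{cases}
$$

Lemma 2 says that one layer can relabel an orthant and leave all other predictions alone. The layer *flips* on $O$ if $\varphi(y)=-y$, and *writes $a$* on $O$ if $\varphi$ is the constant $a$. Both lemmas are proved in Appendix A.

### 4.2 Depth is more efficient than tree size

**Theorem 1.** *For all $p,n\geqslant1$ and $\epsilon\in[0,1/4]$,*
$$
\mathcal C(\mathcal H_{\mathrm{DT}},\chi,\mathcal U,\epsilon)\leqslant 10pn
\qquad\text{and}\qquad
\mathcal C(\mathcal H_{\mathrm T},\chi,\mathcal U,\epsilon)\geqslant p^n/2 .
$$

Theorem 1 gives a gap that is exponential in $n$ whenever $p\geqslant2$. For the upper bound, we flip once on each half-space $\{x_i\leqslant t\}$. For the lower bound, an accurate tree correlates well with $\chi$, so Lemma 1 makes it large. The proof is in Appendix B.1.

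The next theorem rules out a comparable gap in the other direction.

**Theorem 2.** *For all $p,n\geqslant1$, every concept $c$, every distribution $\mathcal D$, and every $\epsilon\in[0,1]$,*
$$
\mathcal C(\mathcal H_{\mathrm{DT}},c,\mathcal D,\epsilon)\leqslant(4n+1)\,\mathcal C(\mathcal H_{\mathrm T},c,\mathcal D,\epsilon).
$$

The idea is to enlarge each leaf to an orthant by ignoring the right turns on its path. The extra points all belong to leaves further left. If we write the labels from right to left, each point therefore receives its own label last. The proof is in Appendix B.2.

### 4.3 Depth can be more efficient than width

**Theorem 3.** *For all $p,n\geqslant1$,*
$$
\mathcal C(\mathcal H_{\mathrm{DT}},\chi,\mathcal U,0)\leqslant 10pn
\qquad\text{and}\qquad
\mathcal C(\mathcal H_{\mathrm F},\chi,\mathcal U,0)\geqslant p^n .
$$

Theorem 3 shows that voting does not close the gap when parity must be expressed exactly. The reason is that both sides of Lemma 1 add up over the trees of a forest. The proof is in Appendix C.

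## 5 Conclusion

The three expressiveness theorems of [8] follow from two facts: parity factors over a leaf, and one layer can relabel an orthant. Like the original argument, our forest bound needs a correct vote at every input. A natural next step is to determine the size of forests that may err on a constant fraction of the grid.

## Appendix A: Complete proofs for Section 4.1

**Proof of Lemma 1.** The inputs that reach a leaf $\ell$ form a product $I_{\ell,1}\times\dots\times I_{\ell,n}$ of integer intervals, possibly empty. If $y_\ell$ is the label of $\ell$, then
$$
\langle h,\chi\rangle=\sum_{\ell}y_\ell\prod_{i=1}^n\ \sum_{t\in I_{\ell,i}}(-1)^t .
$$
Each innermost sum is $-1$, $0$, or $1$, because consecutive terms cancel. Hence $\langle h,\chi\rangle$ is at most the number of leaves, which is at most $\dim(h)$. $\square$

**Proof of Lemma 2.** The root tests $y\leqslant-1$, so $y$ is a known constant in each of its two branches. Each branch then runs the $k$ tests in turn. Failing a test leads to a leaf labeled $y$, and passing all of them leads to a leaf labeled $\varphi(y)$. This tree has $2k+1\leqslant 2n+2$ splits, so it is restricted, and its size is $3(2k+1)+1=6k+4$. $\square$

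## Appendix B: Complete proofs for Section 4.2

### B.1 Proof of Theorem 1

For the upper bound, let the first layer be the constant $(-1)^{pn}$. For each $i\in[n]$ and $t\in[p-1]$, append a layer that flips on $\{x_i\leqslant t\}$, which has size $10$ by Lemma 2. The prediction at $\boldsymbol x$ is flipped $\sum_i(p-x_i)=pn-\Vert\boldsymbol x\Vert_1$ times, so the output is $\chi(\boldsymbol x)$. The total size is $1+10n(p-1)\leqslant10pn$.

For the lower bound, let $h$ be a tree with error at most $\epsilon\leqslant1/4$. By Lemma 1,
$$
\dim(h)\geqslant\langle h,\chi\rangle=p^n\Big(1-2\Pr_{\boldsymbol x\sim\mathcal U}[h(\boldsymbol x)\neq\chi(\boldsymbol x)]\Big)\geqslant p^n/2 . \qquad\square
$$

### B.2 Proof of Theorem 2

It suffices to express any tree $h$ exactly by a deep tree of size at most $(4n+1)\dim(h)$. Number the leaves of $h$ as $0,\dots,m$ from right to left, and let $y_j$ be the label of leaf $j$. Let $O_j$ be the orthant given by the tests at which the path to leaf $j$ turns left. Take the constant $y_0$ as the first layer. For $j=1,\dots,m$ in order, append a layer that writes $y_j$ on $O_j$.

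Suppose that $\boldsymbol x$ reaches leaf $j$ of $h$. Then $\boldsymbol x\in O_j$, so its prediction is $y_j$ after step $j$, where step $0$ is the first layer. For $j'>j$, consider the split at which the paths to $j$ and $j'$ part. There the path to $j'$ turns left while $\boldsymbol x$ goes right, so $\boldsymbol x\notin O_{j'}$. No later step changes the prediction, and the output is $y_j=h(\boldsymbol x)$.

Each $O_j$ needs at most $n$ tests, so Lemma 2 bounds the total size by
$$
1+(6n+4)m\leqslant(4n+1)(3m+1)=(4n+1)\dim(h),
$$
where we used $6n+4\leqslant12n+3$. $\square$

## Appendix C: Complete proof for Section 4.3

**Proof of Theorem 3.** The upper bound is the case $\epsilon=0$ of Theorem 1. Suppose that a forest with trees $h_1,\dots,h_N$ has error $0$ under $\mathcal U$. At every input a strict majority of the trees is correct, so $\chi(\boldsymbol x)\sum_jh_j(\boldsymbol x)\geqslant1$. Summing over $\boldsymbol x\in\mathcal X$ and applying Lemma 1 gives
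$$
p^n\leqslant\sum_{j=1}^N\langle h_j,\chi\rangle\leqslant\sum_{j=1}^N\dim(h_j),
$$
and the right side is the size of the forest. $\square$
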